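# Integrated autocorrelation times of Metropolis–Hastings algorithms with autoregressive proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the high-dimensional limit of the integrated autocorrelation time of Metropolis–Hastings algorithms with AR(1) proposals, for targets that are a change of measure from a Gaussian. For these algorithms Norton and Fox found the limits of two one-step quantities, the acceptance rate and the expected squared jump size. Our results concern the sum over all lags. They hold for general observables and require neither a spectral gap nor a smooth target.

For small steps the limit is the autocorrelation time of an averaged diffusion. In particular, the acceptance rate 0.574 for Langevin proposals minimises the limiting asymptotic variance itself. For large steps the autocorrelations converge at every fixed lag to those of an explicit limit chain, yet the autocorrelation time can exceed that of the limit chain by an arbitrarily large factor. We identify the missing term exactly.

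## 1 Introduction

Let $\pi_d$ be a probability density on $\mathbb R^d$. A Metropolis–Hastings (MH) algorithm with an AR(1) proposal moves from $x$ by drawing

$$y=Gx+g_0+\nu,\qquad \nu\sim N(0,\Sigma),$$

and accepting $y$ with probability $1\wedge\frac{\pi_d(y)Q(y,x)}{\pi_d(x)Q(x,y)}$, where $Q$ is the proposal density. Random-walk Metropolis (RWM), the simplified Langevin algorithm (SLA), Crank–Nicolson schemes and Hybrid Monte Carlo (HMC) with a quadratic Hamiltonian all have this form. Following Norton and Fox [15], we suppose that $\pi_d$ has density $e^{-\phi_d}$ with respect to a Gaussian with precision matrix $A$, and that $G$ and $\Sigma$ are functions of $A$.

The study of such algorithms as $d\to\infty$ started with product targets, and gave the acceptance rates 0.234 for RWM [19], 0.574 for Langevin proposals [20] and 0.651 for HMC [3]. Changes of measure were treated in [4, 16]. Norton and Fox [15] obtained the limiting acceptance rate and expected squared jump size for the class above. Other general frameworks for one-step quantities are given in [21, 7].

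The error of an ergodic average, however, is governed by the integrated autocorrelation time (IACT). Norton and Fox remark that they cannot estimate it and use the jump size as a proxy. A scaling limit does not settle the matter, since it says nothing about the tail of the sum of autocorrelations. For RWM one can bound this sum through the spectral gap [1] or study it through the Poisson equation [14]. For Langevin proposals at the optimal scaling the gap is smaller than any power of $d$ (see [13] and Section 5.1). Weak Poincaré inequalities [2] give bounds but do not identify the limit.

We find the limit of the IACT. The acceptance rate sees the errors of the proposal through a single number. For the IACT this number has to be replaced by a measure $\omega$ on $[-1,1]$. There are two cases, according to the steps taken in the coordinates on which $\phi_d$ and the observable depend.

1. If all of these steps are of order one, the limit is given by Theorem 4.3. It is the IACT of a limit chain when $\omega(\{1\})=0$. Otherwise there is a correction, which can be arbitrarily large (Theorem 5.2).
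2. If some of these steps tend to zero, at possibly different rates, the rescaled IACT converges to that of a diffusion in the slowest coordinates (Theorem 4.5).

We need no continuity of $\phi_d$. We do need subquadratic growth, whereas [15] allows any polynomial growth. Section 5.1 shows that with quadratic growth the jump size need not even predict the order of the IACT.

The closest work we know is that of Pitt [18], on a Crank–Nicolson proposal built from a Laplace approximation. There the IACT is passed to a Gaussian limit after the algorithm has been safeguarded by heavy-tailed independence moves. We leave the algorithm unmodified. Kennedy and Pendleton [10] computed autocorrelations of HMC for Gaussian targets under an approximation that averages the acceptance probability.

Several of our tools are borrowed. The limit chain is related to the penalty method [5] and the correlated pseudo-marginal method [6], and the jump chain in Theorem 3.1 is used as in [8]. Lemma 2.4 is a discrete form of the Maurey–Pisier rotation argument [17]; see also [11]. Variational convergence of Dirichlet forms was brought to optimal scaling in [22].

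Section 2 gives the assumptions and the basic estimates. Section 3 states the result for Gaussian targets, and Section 4 proves the general theorems. Section 5 applies them to Langevin and Hamiltonian proposals, and Section 6 concludes. Some proofs are in the Appendix.

## 2 Preliminary results and notation

### 2.1 Notation and assumptions

Let $\Sigma$ be positive definite. We work in an eigenbasis of $A$, in any order, centred and scaled so that the reference Gaussian is $N(0,I)$. The proposal becomes

$$y_i=G_ix_i+s_i(u_i+\nu_i),\qquad s_i>0,\quad \nu_i\overset{\rm iid}{\sim}N(0,1),\tag{2.1}$$

with coefficients that depend on $d$. Only the form (2.1) is used below. Define

$$v_i=\frac{G_i^2+s_i^2-1}{s_i},\qquad \omega_d=\sum_{i=1}^d\Big(u_i^2\,\delta_{G_i}+\frac{v_i^2}{2(1+G_i^2)}\,\delta_{G_i^2}\Big).$$

Coordinate $i$ of the proposal preserves $N(0,1)$ exactly when $u_i=v_i=0$.

**Assumption 2.1.** As $d\to\infty$, $\max_i(|u_i|+|v_i|)\to0$ and $\omega_d$ converges weakly to a finite measure $\omega$.

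This is close to what is assumed in [15]. The quantities $T_{ji}$ used there satisfy $4T_{4i}^2+T_{5i}^2=v_i^2(1-2T_{4i})$ and $T_{2i}=-u_i(1+G_i-2T_{4i})$, and are uniformly small with bounded sums of squares. So Assumption 2.1 holds along subsequences, provided $G_i$ stays away from $-1$ when $u_i\ne0$. All the examples in [15] have $u_i=0$.

By Lemma 2.3 below, $\omega$ is carried by $[-1,1]$. Write $|\omega|$ for its mass and $\Phi$ for the normal distribution function, and put

$$\sigma^2=2\int(1+t)\,d\omega,\qquad \sigma_0^2=\int(1-t^2)\,d\omega,\qquad a=2\Phi(-\sigma/2).$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$, and normalise $\int e^{-\phi_d}d\gamma=1$. Let $f_d$ be the observable whose mean is being estimated.

**Assumption 2.2.** There is a set $\mathcal I\subseteq\mathbb N$, possibly all of $\mathbb N$, such that $\phi_d$ and $f_d$ depend only on the $x_i$ with $i\in\mathcal I$, $i\le d$, and the following hold.

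1. $G_i\to\varrho_i\in(-1,1]$ for each $i\in\mathcal I$.
2. $\phi_d\to\phi$ in $\gamma$-probability, and $f_d\to f$ in $L^p(\gamma)$ for some $2<p<\infty$, with $f$ non-constant.
3. $-K\le\phi_d\le K(1+\|x\|^r)$ for constants $K$ and $0<r<2$, where $\|x\|^2=\sum_{i\in\mathcal I}k_ix_i^2$, $k_i\ge0$ and $\sum k_i<\infty$.

Both assumptions are in force from now on. We put $\pi=e^{-\phi}\gamma$ and $q=p/(p-1)<2$. Bounds are meant for all large $d$, with constants independent of $d$. Convergence *in all moments* means convergence in $L^n$ for each finite $n$.

Let $X_0,X_1,\dots$ be the MH chain in equilibrium, and let $\mathcal E_d(g)=\frac12\mathrm E[(g(X_1)-g(X_0))^2]$. The IACT is

$$\tau_d=\lim_{n\to\infty}\frac{\mathrm{Var}\sum_{k=1}^nf_d(X_k)}{n\,\mathrm{Var}_{\pi_d}f_d}.$$

For a reversible chain the spectral theorem gives (see [12])

$$\tau_d=\frac{2V_d}{\mathrm{Var}_{\pi_d}f_d}-1,\qquad V_d=\sup_g\{2\,\mathrm{Cov}_{\pi_d}(f_d,g)-\mathcal E_d(g)\}.\tag{2.2}$$

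The supremum may be taken over bounded or over square-integrable $g$. Since $\mathrm{Var}_{\pi_d}f_d\to\mathrm{Var}_\pi f>0$, our task is to find the limit of $V_d$.

We use three standard Gaussian facts (see [9] for the first two). On polynomials of bounded degree, all $L^n$ norms are equivalent with dimension-free constants. Polynomials are dense in $L^n$. Finally, $\int e^{C\|x\|^r}d\gamma<\infty$ for every $C$, by Fernique's theorem.

### 2.2 AR(1) proposals are tilts of exact proposals

Let $\rho_i\in(-1,1)$ solve $\rho_i/(1-\rho_i^2)=G_i/s_i^2$. Put $\bar s_i=(1-\rho_i^2)^{1/2}$ and $\mu_i=s_i^2/\bar s_i^2$. Let $Q_0$ be the proposal $y_i=\rho_ix_i+\bar s_i\nu_i$, which is reversible for $\gamma$.

From now on $\mathrm E$ refers to a pair with $x\sim\gamma$ and $y\sim Q_0(x,\cdot)$. A prime denotes the exchange of $x$ and $y$, which preserves this law, and $\Delta g=g(y)-g(x)$.

Each coordinate $i$ has two *modes* $j=(i,1),(i,2)$, with

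$$h_{(i,1)}=x_i,\quad h_{(i,2)}=\frac{x_i^2-1}{\sqrt2},\quad t_{(i,n)}=\rho_i^n,\quad z_j=\frac{h_j(y)-t_jh_j(x)}{(1-t_j^2)^{1/2}}.$$

The $h_j$ are orthonormal, and so are the $z_j$. Also $\mathrm E[z_j|x]=0$ and $\mathrm E[z_j|y]=(1-t_j^2)^{1/2}h_j(y)$. Define

$$b_{(i,1)}=\frac{u_i}{\sqrt{\mu_i}},\qquad b_{(i,2)}=\frac{(\mu_i-1)(1-\rho_i^4)^{1/2}}{\sqrt2\,s_i^2},\qquad m_i=b_{(i,1)}^2+b_{(i,2)}^2.$$

Write $\ell_d=\log(Q/Q_0)=\sum_i\ell_{d,i}$ as a sum over coordinates. The next lemma is proved in the Appendix.

**Lemma 2.3.** Uniformly in $i$ we have $\mu_i\to1$, $G_i-\rho_i\to0$ and $m_i\to0$. Moreover $\sum_jb_j^2\delta_{t_j}\to\omega$ weakly, and

$$\ell_d-\sum_jb_jz_j\to-\tfrac12|\omega|\quad\text{in }L^2,\qquad \mathrm E\,e^{n\ell_{d,i}}\le e^{C_nm_i}\quad\text{for each real }n.$$

The accepted moves of the chain have density

$$w_d=e^{\ell_d-\phi_d(x)}\wedge e^{\ell_d'-\phi_d(y)}$$

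with respect to the law of $(x,y)$. With $F_d=(f_d-\int f_d\,d\pi_d)e^{-\phi_d}$ we therefore have

$$\mathcal E_d(g)=\tfrac12\mathrm E[w_d(\Delta g)^2],\qquad \mathrm{Cov}_{\pi_d}(f_d,g)=\mathrm E[F_dg].$$

By Lemma 2.3 and Assumption 2.2, each moment of $w_d$ and of $1/w_d$ is bounded. Hölder's inequality gives

$$\|\Delta g\|_q\le C\,\mathcal E_d(g)^{1/2}.\tag{2.3}$$

### 2.3 Two inequalities

For a set $\mathcal J$ of coordinates, let $\Pi_{\mathcal J}$ integrate out those coordinates under $\gamma$. The first inequality takes the place of a spectral gap.

**Lemma 2.4.** If $0<\epsilon\le1$ and $\bar s_i^2\ge\epsilon$ for all $i\in\mathcal J$, then $\|g-\Pi_{\mathcal J}g\|_q\le4\epsilon^{-1/2}\|\Delta g\|_q$.

*Proof.* Let $n=\lceil\epsilon^{-1/2}\rceil$. For each $i$ we choose unit vectors $e_0,\dots,e_{2n}\in\mathbb R^3$ with $e_k\cdot e_{k+1}=\rho_i$. If $i\notin\mathcal J$, take the even vectors to be equal. If $i\in\mathcal J$, space them equally on a quarter circle. Two unit vectors at angle $2\vartheta$ admit a third with inner product $\rho_i$ with both whenever $|\rho_i|\le\cos\vartheta$. Here $\vartheta\le1/n\le\bar s_i$, or $\vartheta=0$, so the odd vectors exist.

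Put $x_i^{(k)}=e_k\cdot N_i$, with independent standard normal $N_i\in\mathbb R^3$. Each consecutive pair has the law of $(x,y)$, and $x^{(2n)}$ is $x^{(0)}$ with the coordinates in $\mathcal J$ resampled. Hence

$$\|g-\Pi_{\mathcal J}g\|_q\le\|g(x^{(0)})-g(x^{(2n)})\|_q\le2n\|\Delta g\|_q.\qquad\square$$

Note that $\mathrm E[F_d\,\Pi_{\mathcal I}g]=0$. So if $s_i^2/\epsilon_d$ is bounded away from zero, uniformly in $d$ and $i\in\mathcal I$, then (2.3) and Lemma 2.4 give

$$|\mathrm E[F_dg]|\le C\|g-\Pi_{\mathcal I}g\|_q\le C'(\mathcal E_d(g)/\epsilon_d)^{1/2}.\tag{2.4}$$

In particular $\epsilon_dV_d$ is bounded. The second inequality removes coordinates that carry little error, however slowly they move.

**Lemma 2.5.** For each $\delta>0$ there is $m_*>0$ with the following property. If $\mathcal N\cap\mathcal I=\emptyset$ and $\sum_{i\in\mathcal N}m_i\le m_*$, then $\mathcal E_d(\Pi_{\mathcal N}g)\le(1+\delta)\mathcal E_d(g)$ for all bounded $g$.

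*Proof.* Let $\ell_{\mathcal N}=\sum_{i\in\mathcal N}\ell_{d,i}$ and $w_{\mathcal N}=e^{\ell_{\mathcal N}}\wedge e^{\ell_{\mathcal N}'}$. Let $w^-$ be $w_d$ with the terms from $\mathcal N$ omitted, and let $\mathrm E_{\mathcal N}$ average over $(x_i,y_i)_{i\in\mathcal N}$. Then $w^-w_{\mathcal N}\le w_d$. Also $\mathrm E_{\mathcal N}w_d\le w^-$, because $\mathrm Ee^{\ell_{\mathcal N}}=1$. Since $\Delta\Pi_{\mathcal N}g=\mathrm E_{\mathcal N}\Delta g$, the Cauchy–Schwarz inequality gives

$$\mathrm E[w_d(\Delta\Pi_{\mathcal N}g)^2]\le\mathrm E[w^-(\mathrm E_{\mathcal N}\Delta g)^2]\le\mathrm E[1/w_{\mathcal N}]\;\mathrm E[w_d(\Delta g)^2].$$

By Lemma 2.3, $\mathrm E[1/w_{\mathcal N}]\le(2e^{C_{-n}m_*})^{1/n}$ for $n\ge1$. Choose $n$ large and then $m_*$ small. $\square$

### 2.4 The limit chain

Let $\xi$ be an isonormal Gaussian process on $L^2(\omega)$, so that $\xi(\psi)$ is linear in $\psi$ and has law $N(0,\int\psi^2d\omega)$. Let $\eta$ be an isonormal process on the subspace of functions vanishing at $\pm1$. Let $(x_i,\nu_i)_{i\in\mathcal I}$ be standard normal, and take all these objects independent. They generate a $\sigma$-field $\mathcal F$.

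Writing $\bar t=(1-t^2)^{1/2}$, and likewise $\bar\varrho_i$, define the exchange by

$$\begin{aligned}x_i'=y_i&=\varrho_ix_i+\bar\varrho_i\nu_i,&\nu_i'&=\bar\varrho_ix_i-\varrho_i\nu_i,\\ \eta'(\psi)&=\eta(t\psi)+\xi(\bar t\psi),&\xi'(\psi)&=\eta(\bar t\psi)-\xi(t\psi).\end{aligned}\tag{2.5}$$

This is an orthogonal involution, so it preserves the joint law. Put

$$X=(x,\eta),\quad\Delta g=g(X')-g(X),\quad\ell=\xi(1)-\tfrac12|\omega|,\quad w=e^{\ell-\phi(x)}\wedge e^{\ell'-\phi(y)},$$

and $F=(f-\int f\,d\pi)e^{-\phi}$. The *limit chain* has transition operator $Pg=g+e^{\phi}\,\mathrm E[w\Delta g|X]$. It is reversible, with Dirichlet form $\frac12\mathrm E[w(\Delta g)^2]$, for the law under which $x\sim\pi$ is independent of $\eta$.

To take one step, draw $(\nu,\xi)$ from their law tilted by $e^\ell$, and accept $X'$ with probability $1\wedge e^{Z+\phi(x)-\phi(y)}$. Here $Z=\ell'-\ell=\eta(\bar t)-\xi(1+t)$. Under the tilt,

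$$Z\sim N(-\tfrac12\sigma^2,\sigma^2),\qquad Z\,|\,\eta\sim N(\eta(\bar t)-\tfrac12\sigma^2,\ \sigma^2-\sigma_0^2).\tag{2.6}$$

Denote the pair in dimension $d$ by $(x^d,y^d)$, with innovations $\nu^d$. Functions with subscript $d$ are evaluated at this pair. For continuous $\psi$ define

$$\xi_d(\psi)=\sum_jb_j\psi(t_j)z_j,\qquad\eta_d(\psi)=\sum_jb_j\psi(t_j)h_j(x^d),$$

where $\psi(\pm1)=0$ in the case of $\eta_d$. The next lemma is proved in the Appendix.

**Lemma 2.6.** All these variables can be defined on one probability space so that:

1. $x_i^d\to x_i$ and $\nu_i^d\to\nu_i$ for $i\in\mathcal I$, $\xi_d(\psi)\to\xi(\psi)$, $\eta_d(\psi)\to\eta(\psi)$ and $w_d\to w$, in all moments. Also $F_d\to F$ in $L^p$.
2. Every $Y\in L^n(\mathcal F)$, $1\le n<\infty$, is an $L^n$ limit of functions $Y_d$ of $(x^d,y^d)$. For any such sequence, $Y_d'\to Y'$ and $\mathrm E[Y_d|x^d]\to\mathrm E[Y|X]$ in $L^n$.

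Write $U_d\rightharpoonup U$ if $U_d$ is bounded in $L^q$, $U\in L^q(\mathcal F)$, and $\mathrm E[U_dY]\to\mathrm E[UY]$ for all $Y\in L^p(\mathcal F)$. Every sequence bounded in $L^q$ has a subsequence that converges in this sense.

**Lemma 2.7.** If $g_d(x^d)\rightharpoonup g$, then $g$ is a function of $X$ and $\Delta g_d\rightharpoonup\Delta g$. If $U_d\rightharpoonup U$, then $\liminf\mathrm E[w_dU_d^2]\ge\mathrm E[wU^2]$.

*Proof.* For the first claim, pass to the limit in $\mathrm E[g_dY_d]=\mathrm E[g_d\,\mathrm E[Y_d|x^d]]$ and in $\mathrm E[g_d'Y_d]=\mathrm E[g_dY_d']$. For the second, use $w_dU_d^2\ge2w_dU_dY-w_dY^2$, where $Y$ is a truncation of $U$. Let $d\to\infty$ and then remove the truncation. $\square$

## 3 Gaussian targets

Let $\phi_d=0$ and $f_d=x_1$. Since the coordinates may be listed in any order, this covers any eigenvector of $A$. Let $\mathsf S_d=2\mathcal E_d(x_1)$ be the expected squared jump size. If the autocorrelations decayed geometrically, the IACT would be $\hat\tau_d=4/\mathsf S_d-1$.

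Let $a(\eta)=\mathrm E[w|\eta]$ be the conditional acceptance rate, which is explicit by (2.6) and has mean $a$. Put $\chi=\mathrm E[1/a(\eta)]-1/a$.

**Theorem 3.1.** If $G_1\to1$, then $s_1^2\tau_d\to4/a$ and $\tau_d/\hat\tau_d\to1$. If $G_1\to\varrho\in(-1,1)$, then

$$\hat\tau_d\to\frac2{a(1-\varrho)}-1,\qquad\tau_d-\hat\tau_d\to2\int_{[-1,1]}\frac{\Gamma(dz)}{1-\varrho z},$$

where $\Gamma$ is a positive measure of mass $\chi<\infty$ that depends only on $\omega$. The last limit is zero if and only if $\sigma_0=0$.

This says exactly when the proxy used in [15] is asymptotically correct. The Appendix derives it from the results of the next section.

## 4 Non-Gaussian targets

### 4.1 Autocorrelation at a fixed lag

**Theorem 4.1.** The acceptance rate converges to $\mathrm Ew$, and the autocovariance of $f_d$ at each fixed lag converges to that of $f$ in the limit chain. If $\varrho_i=1$, the expected squared jump size in coordinate $i$ is $s_i^2(\mathrm Ew+o(1))$.

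*Proof.* The acceptance rate is $\mathrm Ew_d$. Let $P_d$ be the MH operator. If the $g_d$ are uniformly bounded and $g_d\to g(X)$ in probability, then by Lemma 2.6

$$P_dg_d=g_d+e^{\phi_d}\mathrm E[w_d\Delta g_d|x^d]\to Pg$$

in probability. Induction gives the claim about autocovariances for uniformly bounded $f_d$, and truncation gives it in general. If $\varrho_i=1$, then $(y_i^d-x_i^d)/s_i\to\nu_i$ in all moments, and $\nu_i$ is independent of $w$. $\square$

This proof does not use the upper bound on $\phi_d$. Unlike the non-Gaussian theorems of [15], it allows $\phi_d(y)-\phi_d(x)$ to be of order one.

### 4.2 Autocorrelation time for large steps

In this subsection $s_i$ is bounded away from zero, uniformly in $d$ and $i\in\mathcal I$. The other coordinates may be arbitrarily slow. Put $\xi_\pm=\xi(1_{\{\pm1\}})$, so that $\xi_+'=-\xi_+$ and $\xi_-'=\xi_-$.

The modes of coordinate $i$ satisfy $\bar s_i^2\le1-t_j^2\le2\bar s_i^2$. Let $\mathcal K_d=\{i:\bar s_i^2\le\beta_d\}$, where $\beta_d\to0$. By weak convergence and a diagonal argument, we can choose $\beta_d$ so that the part of $\sum b_j^2\delta_{t_j}$ coming from $\mathcal K_d$ converges to the restriction of $\omega$ to $\{\pm1\}$. For large $d$, $\mathcal K_d$ is disjoint from $\mathcal I$.

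Functions of these slow coordinates can be very large while their increments stay bounded. The next lemma shows that such increments contribute just one direction in the limit.

**Lemma 4.2.** There are polynomials $M_d$ in the coordinates $\mathcal K_d$ with $\Delta M_d\to\xi_+$ in all moments. Conversely, if each $g_d$ is a bounded function of these coordinates and $\Delta g_d\rightharpoonup U$, then $U=c\,\xi_+$ for a constant $c$.

*Proof.* Let $\xi_d^\pm=\sum b_jz_j$, summed over the modes of $\mathcal K_d$ with $\pm t_j>0$. For continuous $\psi$,

$$\|\xi_d^\pm-\xi_d(\psi)\|_2^2\to\int(1_{\{\pm1\}}-\psi)^2d\omega.$$

Hence $\xi_d^\pm\to\xi_\pm$ in all moments. Summing over the same modes as for $\xi_d^+$, put $M_d=\sum b_jh_j/\bar t_j$. Then

$$\Delta M_d=\xi_d^+-\sum b_j\Big(\frac{1-t_j}{1+t_j}\Big)^{1/2}h_j(x^d)\to\xi_+.$$

For the converse, $\mathcal F$ is generated by $(\xi_+,\xi_-)$ and the independent family $x,\nu,\eta(\psi),\xi(\psi)$, with $\psi$ continuous and compactly supported in $(-1,1)$. For large $d$, the approximants of any finitely many members of this family do not involve $\mathcal K_d$. Testing against products shows that $U$ is a function of $(\xi_+,\xi_-)$.

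Fix reals $c_\pm$ and let $\zeta=c_+\xi_++c_-\xi_-$. Write $c_+\xi_d^++c_-\xi_d^-=\sum_i\zeta_i$ as a sum over coordinates, and let $E_n$ be the $n$th elementary symmetric polynomial in the $\zeta_i$. Since $\mathrm E\zeta_i^4\le Cm_i^2$, we have in probability

$$\sum\zeta_i\to\zeta,\qquad\sum\zeta_i^2\to\mathrm E\zeta^2,\qquad\max|\zeta_i|\to0.$$

By Newton's identities, $n!E_n$ converges in probability to the Wick power ${:}\zeta^n{:}$. The convergence holds in all moments, because $E_n$ has degree at most $2n$ and $\mathrm EE_n^2\le(\sum\mathrm E\zeta_i^2)^n$.

Now $\mathrm E[E_n|x^d]=0$ and $\mathrm E[E_n|y^d]=B(y^d)$, where

$$B=\sum\prod_jc_\pm b_j\bar t_jh_j.$$

The sum is over sets of $n$ modes from distinct coordinates of $\mathcal K_d$, and the sign is that of $t_j$. The products $\prod h_j$ are orthonormal eigenfunctions of $Q_0$ with eigenvalues $\prod t_j$. Let $W=(I-Q_0)^{-1}B$. Then

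$$\mathrm E[E_n\Delta g_d]=\mathrm E[Bg_d]=\tfrac12\mathrm E[\Delta W\Delta g_d].$$

Since $1-\prod t_j\ge\frac12(1-t_j^2)$ for any one factor $t_j$,

$$\tfrac12\mathrm E(\Delta W)^2=\sum\frac{\prod c_\pm^2b_j^2(1-t_j^2)}{1-\prod t_j}\le C\beta_d^{\,n-1}.$$

For $n\ge2$, equivalence of norms gives $\|\Delta W\|_p\to0$, and so $\mathrm E[U\,{:}\zeta^n{:}]=0$. As $c_\pm$ are arbitrary, $U$ is affine in $(\xi_+,\xi_-)$. Finally $U'=-U$, which leaves only multiples of $\xi_+$. $\square$

**Theorem 4.3.** If $s_i$ is bounded away from zero uniformly in $d$ and $i\in\mathcal I$, then

$$V_d\to\bar V=\sup_{g,\,c}\Big\{2\mathrm E[Fg]-\tfrac12\mathrm E\big[w\,(\Delta g+c\,\xi_+)^2\big]\Big\}<\infty,\tag{4.1}$$

where $g$ ranges over bounded functions of $X$ and $c$ over $\mathbb R$. Hence $\tau_d\to2\bar V/\mathrm{Var}_\pi f-1$.

Restricting (4.1) to $c=0$ gives the quantity $V_\infty$ that (2.2) associates with the limit chain. If $\omega(\{1\})=0$, then $\xi_+=0$ and $\bar V=V_\infty$.

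*Proof. Lower bound.* Let $g$ be a bounded continuous function of finitely many $x_i$ and $\eta(\psi)$ with continuous $\psi$. Let $g_d$ be the same function of their approximants. Use $g_d+cM_d$ in (2.2). By independence $\mathrm E[F_dM_d]=0$, so by Lemmas 2.6 and 4.2 the value converges to the expression in (4.1). Such $g$ approximate any bounded function of $X$ boundedly in probability. Thus $\liminf V_d\ge\bar V$, and $\bar V<\infty$ by (2.4).

*Upper bound.* Pass to a subsequence along which $V_d$ tends to its upper limit. Choose bounded $g_d$ within $1/d$ of the supremum in (2.2). By (2.4), $\mathcal E_d(g_d)$ is bounded.

Fix $\delta>0$. For $\beta>0$ let $\mathcal J=\{i:\bar s_i^2\ge\beta\}$, and let $\mathcal N$ be the set of coordinates outside $\mathcal J\cup\mathcal K_d$. Then

$$\limsup_d\sum_{i\in\mathcal N}m_i\le\omega\{0<1-t^2\le2\beta\}.$$

Choose $\beta$ so small that $\mathcal J$ contains every $i\le d$ in $\mathcal I$ and Lemma 2.5 applies to $\mathcal N$. The function $\hat g_d=\Pi_{\mathcal N}g_d$ satisfies

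$$\mathrm E[F_d\hat g_d]=\mathrm E[F_dg_d],\qquad\mathcal E_d(\hat g_d)\le(1+\delta)\mathcal E_d(g_d).$$

Write $\hat g_d=\tilde g_d+\bar g_d$, where $\bar g_d=\Pi_{\mathcal J}\hat g_d$ depends only on the coordinates $\mathcal K_d$. By (2.3) and Lemma 2.4, both $\Delta\hat g_d$ and $\tilde g_d$ are bounded in $L^q$, and hence so is $\Delta\bar g_d$. By Lemmas 2.7 and 4.2, along a further subsequence

$$\tilde g_d\rightharpoonup g,\qquad\Delta\hat g_d\rightharpoonup\Delta g+c\,\xi_+.$$

Since $\mathrm E[F_d\bar g_d]=0$, Lemma 2.7 gives

$$\lim V_d\le2\mathrm E[Fg]-\frac1{2(1+\delta)}\mathrm E[w(\Delta g+c\,\xi_+)^2].$$

In particular $\mathrm E[w(\Delta g)^2]<\infty$. Truncating $g$ does not increase $|\Delta g|$, so by dominated convergence the right side is a limit of its values at bounded functions. Rescaling $(g,c)$ shows that these are at most $(1+\delta)\bar V$. Let $\delta\to0$. $\square$

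### 4.3 Autocorrelation time for small steps

Now suppose that $\epsilon_d\to0$, that $s_i^2/\epsilon_d$ is bounded away from zero uniformly in $d$ and $i\in\mathcal I$, and that

$$s_i^2/\epsilon_d\to\theta_i\in(0,\infty]\quad(i\in\mathcal I),\qquad\sum_{i\in\mathcal S}\theta_ik_i^2<\infty,\quad\text{where }\mathcal S=\{i:\theta_i<\infty\}.\tag{4.2}$$

Let $\mathcal C$ be the set of smooth bounded functions, with bounded derivatives, of finitely many coordinates in $\mathcal S$. Put $Dg=(\sqrt{\theta_i}\,\partial_ig)_{i\in\mathcal S}$ and $\bar w=\mathrm E[w|x_{\mathcal S}]$. Thus $\bar w$ is the density of $x_{\mathcal S}$ under $\pi$, relative to $\gamma$, times the acceptance rate given $x_{\mathcal S}$. The following lemma is proved in the Appendix.

**Lemma 4.4.** Suppose $g(x_{\mathcal S})\in L^q$ has a weak gradient with $\mathrm E[\bar w|Dg|^2]<\infty$. Then there are $g_n\in\mathcal C$ with $g_n\to g$ in $L^q$ and $\mathrm E[\bar w|Dg_n-Dg|^2]\to0$.

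**Theorem 4.5.** Under the conditions above,

$$\epsilon_dV_d\to V_*=\sup_{g\in\mathcal C}\Big\{2\,\mathrm{Cov}_\pi(f,g)-\tfrac12\int|Dg|^2\,\bar w\,d\gamma\Big\}<\infty,$$

and $\epsilon_d\tau_d\to2V_*/\mathrm{Var}_\pi f$. If $\varrho_i=1$ for all $i\in\mathcal I$, then $\bar w\,d\gamma$ may be replaced by $a\,d\pi$.

When $\mathcal I$ is finite, take $\epsilon_d=\min_{i\in\mathcal I}s_i^2$. Then every subsequence has a further subsequence covered by Theorem 4.3 or Theorem 4.5.

*Proof.* By scaling, $\epsilon_dV_d=\sup_g\{2\mathrm E[F_dg]-\mathcal E_d(g)/\epsilon_d\}$. Let $\mathcal I_1=\{i:\varrho_i=1\}$, which contains $\mathcal S$. Let $\mathcal G$ consist of the exchange-invariant events in the $\sigma$-field generated by $(x,y,\eta,\xi)$. Both $w$ and $x_{\mathcal I_1}$ are $\mathcal G$-measurable, and $(\nu_i)_{i\in\mathcal I_1}$ is independent of $\mathcal G$.

*Lower bound.* For $g\in\mathcal C$, Taylor's formula gives $\epsilon_d^{-1/2}(g(y^d)-g(x^d))\to Dg\cdot\nu$ in all moments. Hence $\mathcal E_d(g)/\epsilon_d\to\frac12\mathrm E[\bar w|Dg|^2]$. It follows that $\liminf\epsilon_dV_d\ge V_*$, and $V_*<\infty$ by (2.4).

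*Upper bound.* Pass to a subsequence attaining the upper limit, and choose bounded $g_d$ within $1/d$ of the supremum. By (2.4), $\mathcal E_d(g_d)/\epsilon_d$ is bounded. By (2.3) and (2.4), along a further subsequence

$$\tilde g_d=g_d-\Pi_{\mathcal I}g_d\rightharpoonup g,\qquad\epsilon_d^{-1/2}\Delta g_d\rightharpoonup U.$$

Lemma 2.7 gives

$$\lim\epsilon_dV_d\le2\mathrm E[Fg]-\tfrac12\mathrm E[wU^2].\tag{4.3}$$

Since $\Delta\Pi_{\mathcal I}g_d$ is a conditional expectation of $\Delta g_d$, we have $\|\Delta\tilde g_d\|_q\to0$. So $\Delta g=0$, and $g$ is fixed by the contraction $g\mapsto\mathrm E[g(X')|X]$. This operator acts on Wick exponentials by replacing $x_i$ with $\varrho_ix_i$ and $\eta(\psi)$ with $\eta(t\psi)$. As $t^n\to0$ on $(-1,1)$, its powers converge strongly in $L^q$ to conditioning on $x_{\mathcal I_1}$. Thus $g$ is a function of $x_{\mathcal I_1}$.

Fix $i\in\mathcal I_1$, and let $H_n$ be the monic Hermite polynomial of degree $n$ in coordinate $i$. Let $Y$ be bounded and $\mathcal G$-measurable, and suppose it does not involve $x_i$. Because $m_i\to0$, coordinate $i$ can be left out of $\eta_d$ and $\xi_d$. After truncating and symmetrising, we obtain uniformly bounded $Y_d=Y_d'$ that converge to $Y$ and do not involve coordinate $i$. For $n\ge1$, exchange symmetry and independence give

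$$\mathrm E[\Delta g_d\,\Delta H_n\,Y_d]=-2\mathrm E[g_d\,\Delta H_n\,Y_d]=2(1-\rho_i^n)\,\mathrm E[\tilde g_dH_nY_d].$$

Divide by $\bar s_i^2$. We have $\Delta H_n/\bar s_i\to nH_{n-1}\nu_i$ in all moments and $2(1-\rho_i^n)/\bar s_i^2\to n$. Therefore

$$\theta_i^{-1/2}\,\mathrm E[U\nu_iH_{n-1}Y]=\mathrm E[gH_nY].\tag{4.4}$$

If $\theta_i=\infty$, this says that $g$ does not depend on $x_i$. Hence $g$ is a function of $x_{\mathcal S}$.

For $i\in\mathcal S$ put $U_i=\mathrm E[U\nu_i|\mathcal G]$. The right side of (4.4) is unchanged when $Y$ is replaced by $\mathrm E[Y|x_{\mathcal S}]$, and the products $H_{n-1}Y$ span a dense subspace of $L^p(\mathcal G)$. So $U_i$ is a function of $x_{\mathcal S}$, and (4.4) says that $U_i=\sqrt{\theta_i}\,\partial_ig$ weakly. Bessel's inequality, applied conditionally on $\mathcal G$, gives

$$\mathrm E[wU^2]\ge\mathrm E\Big[w\sum_{i\in\mathcal S}U_i^2\Big]=\mathrm E[\bar w|Dg|^2].$$

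With (4.3) and Lemma 4.4 this proves $\lim\epsilon_dV_d\le V_*$.

Finally, if every $\varrho_i=1$, then $y=x$ and $\mathrm E[w|x]=ae^{-\phi}$ by (2.6). $\square$

## 5 Examples

As in [15], let $A$ have eigenvalues $\lambda_1^2,\dots,\lambda_d^2$, taken from a fixed sequence with $\lambda_i\asymp i^\kappa$ and $\kappa\ge0$.

### 5.1 Discretized Langevin diffusion and $L$-step methods

Take $L$ steps of the SLA proposal with $h=l^2d^{-1/3-2\kappa}$ before accepting or rejecting. Suppose that $\Lambda=\lim d^{-1-6\kappa}\sum_{i\le d}\lambda_i^6$ exists and that $\sum\lambda_i^2k_i^2<\infty$. The summability condition in [15] gives $\sum\lambda_ik_i<\infty$, which is stronger.

**Theorem 5.1.** For $L$-step SLA,

$$\frac{\tau_d}{d^{1/3+2\kappa}}\to\frac{C(f)}{2Ll^2\,\Phi(-l^3\sqrt{L\Lambda}/8)},$$

where

$$C(f)=\frac2{\mathrm{Var}_\pi f}\,\sup_{g\in\mathcal C}\Big\{2\,\mathrm{Cov}_\pi(f,g)-\tfrac12\int\sum_i\lambda_i^2(\partial_ig)^2d\pi\Big\}\in(0,\infty).$$

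*Proof.* Here $u_i=0$ and, uniformly in $i$,

$$G_i=(1-\tfrac12h\lambda_i^2)^L\to1,\qquad s_i^2=\frac{1-G_i^2}{1-h\lambda_i^2/4}\sim Lh\lambda_i^2,\qquad v_i=\tfrac14s_ih\lambda_i^2.$$

So Assumption 2.1 holds with $\omega=\frac14\sigma^2\delta_1$ and $\sigma^2=Ll^6\Lambda/16$. Apply Theorem 4.5 with $\epsilon_d=Lh$ and $\theta_i=\lambda_i^2$. The supremum is positive because $f$ is not constant. $\square$

The constant $C(f)$ does not depend on $l$ or $L$, and the denominator is the function maximised in [15]. Hence the acceptance rate 0.574 minimises the limiting IACT for all observables at once, and the minimum is proportional to $L^{-2/3}$.

The spectral gap could not have given this result. For $A=I$, $L=1$ and $\phi_d=0$, the acceptance probability at the origin is $(1+h^2/4)^{-d/2}$. Indicators of small balls show that the gap is at most this number, which is $\exp(-(l^4/8+o(1))d^{1/3})$.

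The condition $r<2$ cannot be relaxed to $r=2$. Take $\phi_d=2x_1^2\sin^2x_1+\text{const}$ and $f=x_1$. The lower bound in Theorem 4.5 does not use the upper bound on $\phi_d$. It shows that $\liminf h\tau_d$ is at least a positive multiple of $\int\Psi^2/\pi_1$, where $\pi_1$ is the Lebesgue density of $x_1$ and $\Psi(z)=\int_z^\infty x\pi_1(x)\,dx$.

For $z\ge1$, the interval $[z,z+5]$ contains an interval of length $1/z$ that starts at a zero of the sine, and $x^2\sin^2x\le36$ there. So $\Psi(z)\ge ce^{-(z+5)^2/2}$ for some $c>0$. Also $1/\pi_1(z)\ge ce^{3z^2/2}$ when $\sin^2z\ge\frac12$. The integral diverges and $h\tau_d\to\infty$, although the squared jump size is of order $h$.

### 5.2 A proposal with two time scales

When an eigenvector of $A$ is known, it is natural to sample the reference exactly in that direction. So let $y_1\sim N(0,1)$ be independent of $x$, and use the proposal of Section 5.1 with $L=1$ in the other coordinates.

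For $R>0$, choose $x_*$ with $e^R\gamma(x_1>x_*)=\gamma(x_1\le x_*)$. Let $f=1_{\{x_1>x_*\}}$ and $\phi_d=\text{const}-2Rf$. Let $\tau_\infty$ be the IACT of $f$ in the limit chain.

**Theorem 5.2.** For all $l,R>0$ we have $\lim_d\tau_d>\tau_\infty$. Moreover,

$$\frac{\lim_d\tau_d+1}{\tau_\infty+1}\to1+\frac{R^2}4\qquad\text{as }l\to\infty.$$

*Proof.* Theorem 4.3 applies with $\mathcal I=\{1\}$, $\varrho_1=0$ and $\omega=(l^6\Lambda/64)\delta_1$. There is no $\eta$, and

$$w\propto\exp\big(R(f+f')-|\xi_+-R\Delta f|\big).$$

The variables $x_1,y_1,\xi_+$ are independent, and $w$ depends only on $(f,f',\xi_+)$. By Jensen's inequality, replacing $g$ by $\mathrm E[g|f]$ does not decrease the expression in (4.1). So we may take $g$ to be a multiple of $f$. Write $\langle\cdot\rangle$ for the average with weight $w$. Optimising over this multiple and over $c$ gives

$$\frac{\lim\tau_d+1}{\tau_\infty+1}=\frac{\bar V}{V_\infty}=\left(1-\frac{\langle\xi_+\Delta f\rangle^2}{\langle\xi_+^2\rangle\langle(\Delta f)^2\rangle}\right)^{-1}.$$

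The average $\langle\xi_+\Delta f\rangle$ is a positive multiple of $\mathrm E[\xi_+e^{-|\xi_+-R|}]>0$. This proves the first claim.

As $l\to\infty$, the Gaussian factor $e^{-\xi_+^2/(2|\omega|)}$ increases to 1. Under the limiting weighted law, $f$ and $f'$ are independent fair bits, and $\xi_+-R\Delta f$ is an independent Laplace variable of variance 2. By dominated convergence,

$$\langle\xi_+\Delta f\rangle\to R/2,\qquad\langle\xi_+^2\rangle\to2+R^2/2,\qquad\langle(\Delta f)^2\rangle\to1/2.$$

Substitution gives $1+R^2/4$. $\square$

By Theorem 4.1 every single autocorrelation converges to that of the limit chain. Thus the limit in $d$ and the sum over lags do not commute, even for bounded $\phi$ and $f$. Informally, each change in $f$ tends to push the slow variable $M_d$ in a definite direction, and the later relaxation of $M_d$ leaves a long, low tail in the autocorrelation of $f$.

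### 5.3 Hybrid Monte Carlo

Apply $L=\lfloor T/h\rfloor$ leapfrog steps of size $h=ld^{-1/4-\kappa}$ to the Hamiltonian of the reference Gaussian, so that $\phi_d$ enters only through the acceptance probability. As computed in [15],

$$u_i=0,\qquad G_i=\cos\big(L\arccos(1-\tfrac12h^2\lambda_i^2)\big),\qquad s_i^2=\frac{1-G_i^2}{1-h^2\lambda_i^2/4}.$$

Suppose that no $s_i$ is zero and that $d^{-1-4\kappa}\sum\lambda_i^4\delta_{G_i^2}$ converges weakly to a measure $\Omega$. This convergence always holds along subsequences.

**Theorem 5.3.** Suppose that $\inf_{i\in\mathcal I}|\sin\lambda_iT|>0$, and that either $\mathcal I$ is finite or $\kappa=0$. Then $\tau_d$ converges to the IACT of the limit chain with

$$\varrho_i=\cos\lambda_iT,\qquad\omega(dt)=\frac{l^4}{32}\,\frac{1-t}{1+t}\,\Omega(dt).$$

*Proof.* Since $v_i=s_ih^2\lambda_i^2/4$, Assumption 2.1 holds with this $\omega$, which has no atom at 1. Also $G_i\to\cos\lambda_iT$ uniformly on $\mathcal I$. Apply Theorem 4.3. $\square$

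The coordinates outside $\mathcal I$ may come arbitrarily close to resonance. Non-Gaussian targets for this proposal were outside the theory of [15], even at lag one.

## 6 Concluding remarks

We have extended the one-step theory of Norton and Fox to the integrated autocorrelation time. For Langevin proposals the jump size gives the right tuning for every observable considered here. For large steps it can miss two effects. The acceptance rate remembers the state when $\omega$ charges $(-1,1)$, and slow coordinates can feed back on fast ones when $\omega$ charges 1 and the target is not Gaussian.

Our results are for chains in equilibrium and for proposals that are diagonal in an eigenbasis of $A$. They exclude $G_i\to-1$ for $i\in\mathcal I$. The proofs use compactness and give no rate of convergence in $d$.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.3

Drop the index $i$. From $G=\mu\rho$ and $s^2=\mu(1-\rho^2)$ we get

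$$sv=(\mu-1)(1+\mu\rho^2).$$

Hence $|\mu-1|\le|v|\sqrt\mu$, so $\mu\to1$ and $G-\rho\to0$ uniformly. Also

$$b_1^2=\frac{u^2}\mu,\qquad b_2^2=\frac{v^2(1+\rho^2)}{2\mu(1+\mu\rho^2)^2}.$$

These agree with the weights of $\omega_d$ up to factors that tend to 1 uniformly. This proves the claims about $m_i$ and $\omega$.

By the choice of $\rho$, the terms in $xy$ cancel in $Q/Q_0$. The ratio is therefore a function of $x$ times $\exp(uy/s+(\mu-1)y^2/(2s^2))$. Thus $\ell_{d,i}=\zeta-\log\mathrm E[e^\zeta|x]$, where

$$\zeta=b_1z_1+b_2z_2=(c_0+c_1x)\nu+c_2(\nu^2-1),\qquad c_0^2+c_1^2+2c_2^2=m.$$

A Gaussian integral gives

$$\log\mathrm E[e^\zeta|x]=-c_2-\tfrac12\log(1-2c_2)+\frac{(c_0+c_1x)^2}{2(1-2c_2)}.$$

This has mean $m/2+O(m^{3/2})$ and variance $O(m^2)$. Summing over $i$ gives the expansion of $\ell_d$.

Finally, $\ell_{d,i}$ is a quadratic polynomial in $(x,\nu)$ with coefficients $O(\sqrt m)$ and mean $O(m)$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives $\mathrm Ee^{n\ell_{d,i}}\le1+C_nm$ once $m$ is small. $\square$

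### A.2 Proof of Lemma 2.6

The contribution of coordinate $i$ to $\eta_d(\psi)$ or $\xi_d(\psi)$ is centred and has fourth moment $O(m_i^2)$. Also $\sum m_i^2\to0$, and finitely many coordinates contribute $o(1)$. By Lyapunov's theorem, $(x^d,\eta_d)$ converges to $(x,\eta)$ in finite-dimensional distributions.

Given $x^d$, the contributions to $\xi_d(\psi)$ are independent and centred. Their total conditional variance has mean tending to $\int\psi^2d\omega$ and variance $O(\sum m_i^2)$. The sum of their conditional fourth moments tends to zero in mean. Lyapunov's theorem, applied conditionally, gives

$$\mathrm E\big[e^{\mathrm i\xi_d(\psi)+\mathrm i\sum c_k\nu_k^d}\,\big|\,x^d\big]\to e^{-\frac12\int\psi^2d\omega-\frac12\sum c_k^2}\quad\text{in probability},\tag{A.1}$$

for each finitely supported real sequence $(c_k)$. So all the variables converge jointly in law.

Apply Skorokhod's representation theorem with countable dense sets of functions $\psi$. Then draw $(x^d,y^d)$ from its conditional law given the represented variables. The $L^2$ norms of $\eta_d(\psi)$ and $\xi_d(\psi)$ are at most $C\|\psi\|_\infty$, so convergence extends to all continuous $\psi$. Equivalence of norms gives convergence in all moments.

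Trigonometric polynomials in the limit variables are dense in $L^n(\mathcal F)$. A diagonal argument gives approximants for every $Y$. Exchange and conditional expectation are contractions, so it suffices to check part 2 on trigonometric polynomials and their natural approximants. There it follows from (A.1) and from (2.5), which holds exactly in dimension $d$ with $\rho_i$ in place of $\varrho_i$.

Each $x^d$ is standard Gaussian. Approximating $\phi$ and $f$ by bounded continuous functions of finitely many coordinates shows that $\phi_d(x^d)\to\phi(x)$ in probability and $f_d(x^d)\to f(x)$ in $L^p$. The same holds for $y^d$. The claims about $w_d$ and $F_d$ now follow from Lemma 2.3 and $e^{-\phi_d}\le e^K$. $\square$

### A.3 Proof of Theorem 3.1

Take $\mathcal I=\{1\}$. If $G_1\to1$, apply Theorem 4.5 with $\epsilon_d=s_1^2$. Gaussian integration by parts gives

$$V_*=\sup_g\{2\mathrm E\,\partial_1g-\tfrac a2\mathrm E(\partial_1g)^2\}=2/a.$$

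Theorem 4.1 gives $\mathsf S_d\sim as_1^2$, and the first claim follows.

Now let $|\varrho|<1$. Theorem 4.1 gives $\mathsf S_d\to2a(1-\varrho)$. In (4.1), expand $g$ in Hermite polynomials of $x_1$. Since $(w,\eta,\xi)$ is independent of $(x_1,y_1)$, different degrees are orthogonal for the quadratic form, and $c\,\xi_+$ belongs to degree zero. So we may take $c=0$ and $g=x_1g_1(\eta)$.

The jump operator $Jg_1=\mathrm E[wg_1(\eta')|\eta]/a(\eta)$ is a self-adjoint Markov operator for the inner product $(g_1,g_2)=\mathrm E[a(\eta)g_1g_2]$. By Jensen's inequality and (2.6), $1/a(\eta)$ is integrable. Hence

$$\bar V=\sup_{g_1}\Big\{2\Big(\frac1{a(\eta)},g_1\Big)-(g_1,(I-\varrho J)g_1)\Big\}=\Big(\frac1{a(\eta)},(I-\varrho J)^{-1}\frac1{a(\eta)}\Big).$$

The function $1/a(\eta)-1/a$ is orthogonal to the constants and has squared norm $\chi$. Let $\Gamma$ be its spectral measure for $J$. Then

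$$\bar V=\frac1{a(1-\varrho)}+\int\frac{\Gamma(dz)}{1-\varrho z}.$$

By (2.6), $a(\eta)$ is constant exactly when $\sigma_0=0$. $\square$

### A.4 Proof of Lemma 4.4

Since $y_{\mathcal S}=x_{\mathcal S}$ and $\ell,\ell'$ are independent of $(x,y)$, Assumption 2.2 gives

$$c\,e^{-K\|x_{\mathcal S}\|^r}\le\bar w\le e^K$$

for some $c>0$. By Hölder's inequality, $|Dg|\in L^q$.

Let $T_n$ condition on the first $n$ coordinates of $\mathcal S$ and then apply the Ornstein–Uhlenbeck semigroup for time $1/n$. Comparing Hermite coefficients gives $\partial_iT_ng=e^{-1/n}T_n\partial_ig$ for these coordinates. Hence the smooth functions $T_ng$ satisfy $T_ng\to g$ and $DT_ng\to Dg$ in $L^q$. The same holds in $L^2$ when $g$ and $|Dg|$ lie in $L^2$. In particular the chain and product rules hold for $D$.

Replacing $g$ by $n\tanh(g/n)$ and using dominated convergence, we may suppose that $g$ is bounded. Next multiply $g$ by $\varphi(\|x_{\mathcal S}\|^2/n)$, where $\varphi$ is smooth, compactly supported and equal to 1 near zero. The resulting error tends to zero, because

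$$\mathrm E\big|D\|x_{\mathcal S}\|^2\big|^2=4\sum_{i\in\mathcal S}\theta_ik_i^2<\infty.$$

So we may also suppose that $Dg$ vanishes outside a ball. On that ball $\bar w$ is bounded below, so $|Dg|\in L^2$. Now $T_ng\in\mathcal C$, and these functions have the required properties because $\bar w$ is bounded above. $\square$
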